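# Online Machine Teaching with Binary Labels: Phase Transitions in the Optimal Convergence Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a teacher can train a gradient descent learner of a quadratic loss whose initialization is unknown. We work in the model of Martin-Urcelay, Rozell and Bloch: labels are binary, examples in $\mathbb R^d$ have first coordinate one and squared norm at most $P$, and feedback is noisy or absent. We assume $d\ge3$, a learning rate $\tau<1/P$, a nondegenerate Gaussian prior and a nonconstant target. The best exponent of the mean square error is governed by the *margin examples*, on which the target evaluates to $\pm1$. Apart from at most two critical values of $P$, there are three phases. If some label has no margin example, no teacher achieves exponential convergence. Otherwise, if two margin examples are orthogonal, the optimal exponent is $\frac2d\log\frac1{1-\tau P}$, however ill conditioned the margin examples are. In the remaining phase we give a closed form that is exact when the target's offset is zero or at least one in magnitude, and within a factor of two for other offsets. In the exact cases, a fixed sequence without feedback attains the optimum, and the exponent jumps by the factor $2(d-1)/d$ between the last two phases. We also construct instances on which the exponent of greedy teaching without feedback is an arbitrarily small fraction of the optimum.

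**Key words.** Machine teaching, unknown initialization, lower bounds, lower spectral radius

**MSC codes.** 68W27, 68W40, 93C55, 15A60

## 1. Introduction.

Carefully chosen examples can train a model with far less data than randomly drawn ones. Machine teaching studies the extreme case, in which the examples are chosen by someone who knows the target. An *omniscient* teacher, who also sees the learner state, can make gradient descent converge exponentially fast [7]. A teacher who does not see the state can first estimate it through queries [8].

Martin-Urcelay, Rozell and Bloch [9] propose to dispense with this probing phase. Their Simultaneous Machine Teaching and Learning (SMTL) algorithm tracks the mean and covariance of the learner state and greedily minimizes the next Mean Square Error (MSE). A variant, SMTL-F, incorporates noisy feedback through a Kalman filter. They state an exponential convergence guarantee for SMTL, but give no lower bound on the error against which to judge it.

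The closest other results concern more powerful teachers. Yeo et al. [11] teach a whole class of observed learners with $O(d\log\frac1\epsilon)$ examples. Lessard, Zhang and Zhu [6] apply optimal control to a learner with known initialization, and show numerically that greedy teaching can be very inefficient. Both works allow real labels and examples pointing in every direction. The binary labels and the constant first coordinate in [9] remove this freedom, and we show that they change the answer qualitatively. In particular, under the assumptions of Section 2:

1. We bound the convergence exponent of every teacher, including adaptive and randomized teachers with noisy feedback. The bounds separate three phases, in one of which exponential convergence is impossible.
2. We construct a teacher without feedback that matches the bounds away from the phase boundaries. The exception is the intermediate phase for offsets of magnitude strictly between zero and one, where it is within a factor of two. The optimal exponent is discontinuous in the norm budget of the examples.
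3. We show that, in any fixed dimension $d\geq3$, there are instances on which the exponent of SMTL can be improved by an arbitrarily large factor.

Our problem is closely related to the lower spectral radius of a set of matrices. Bochi and Morris [2] characterize its discontinuities under arbitrary perturbations of the set. We borrow from them the use of exterior powers, and the idea of placing short products that interchange directions between long contracting products. Steering a vector before contracting it also appears in switched control [3], and certifying growth by a function on an invariant cone is the antinorm method of [4]. Our teacher cannot perturb its matrices freely. The main task is therefore to show that the available examples can perform the steering, and to identify the exact obstruction when they cannot.

## 2. Framework.

Let $d\ge3$ and $P>1$. At step $i$ the teacher presents a label $y_i\in\{-1,1\}$ and an example $x_i$ from

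$$\mathcal X=\{x\in\mathbb R^d:\ e_1^Tx=1,\ \|x\|^2\le P\},$$

where $e_1,\dots,e_d$ is the standard basis. Norms are Euclidean for vectors and spectral for matrices. The learner updates its state and may return feedback:

$$\widehat\theta_{i+1}=\widehat\theta_i-\tau(\widehat\theta_i^Tx_i-y_i)x_i,\qquad s_i=\widehat\theta_{i+1}^Tx_i+\nu_i .$$

The initialization $\widehat\theta_0$ is Gaussian with covariance $C_0\succ0$. The noises $\nu_i\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, are independent of each other and of $\widehat\theta_0$. Throughout, we assume

$$\delta:=1-\tau P\in(0,1).$$

The target is $\theta=(b,\omega)$, with offset $b\in\mathbb R$ and $\omega\in\mathbb R^{d-1}\setminus\{0\}$.

A *teacher* knows all parameters and the prior. It selects $(x_i,y_i)$ as a measurable function of the past feedback and an independent random seed, and it may mislabel examples. Like SMTL, it is a single policy that runs indefinitely. Its *exponent* is

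$$\liminf_{n\to\infty}\ -\frac1n\log\mathbb E\|\widehat\theta_n-\theta\|^2,$$

and $E^\star$ denotes the supremum of the exponent over all teachers.

Put $F_x=I-\tau xx^T$ and $A_n=F_{x_{n-1}}\cdots F_{x_0}$, with $A_0=I$. Each $F_x$ has norm one and determinant at least $\delta$. The error $\Delta_n=\widehat\theta_n-\theta$ satisfies

$$\Delta_{n+1}=F_{x_n}\Delta_n+\tau(y_n-\theta^Tx_n)x_n. \tag{2.1}$$

In particular $\|\Delta_n\|\le\|\Delta_0\|+O(n)$, so every exponent is nonnegative.

We call $x\in\mathcal X$ a *margin example* with label $y$ if $\theta^Tx=y$. Rotating the last $d-1$ coordinates, we may assume $\theta=be_1+\|\omega\|e_2$. Define

$$t_y=\frac{y-b}{\|\omega\|},\qquad p_y=e_1+t_ye_2,\qquad P_0=\max_y\|p_y\|^2=1+\frac{(1+|b|)^2}{\|\omega\|^2}.$$

We abbreviate the subscripts $\pm1$ to $\pm$. The vectors $p_+,p_-$ are linearly independent. Let $q_y$ be a unit vector in $\operatorname{span}(e_1,e_2)$ orthogonal to $p_y$, and let $\mathcal W=\operatorname{span}(e_3,\dots,e_d)$.

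If $P<P_0$, some label has no margin example. If $P>P_0$, the margin examples with label $y$ form the disc

$$\mathcal M_y=\{p_y+w:\ w\in\mathcal W,\ \|w\|\le r_y\},\qquad r_y=\sqrt{P-\|p_y\|^2}>0,$$

and we define

$$g=\min_{y,y'\in\{-1,1\}}\big(|p_y^Tp_{y'}|-r_yr_{y'}\big)<P. \tag{2.2}$$

We have $g>0$ exactly when no two margin examples are orthogonal, and then $g$ is the smallest absolute inner product between them. Finally, for $0\le\gamma<P$, let

$$\rho(\gamma)=\frac{\tau\gamma+\sqrt{\tau^2\gamma^2+4\delta}}2\in[\sqrt\delta,1),$$

which is the positive root of $\rho^2=\tau\gamma\rho+\delta$.

## 3. Theoretical Guarantees.

When is exponential convergence possible, how fast can it be, and does feedback help? Our main result addresses these three questions.

**Theorem 3.1.** *Under the assumptions of Section 2:*

1. *If $P<P_0$, then $E^\star=0$.*
2. *If $P>P_0$ and $g>0$, then*
$$\frac2{d-1}\log\frac1{\rho(g)}\ \le\ E^\star\ \le\ \frac1{d-1}\min\Big\{4\log\frac1{\rho(g)},\ \frac32\log\frac1\delta\Big\}.$$
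*The left inequality is an equality if $b=0$ or $|b|\ge1$.*
3. *If $P>P_0$ and $g<0$, then*
$$E^\star=\frac2d\log\frac1\delta .$$

*The lower bounds in parts 2 and 3 are attained by a deterministic sequence of correctly labeled margin examples that depends on neither the prior nor the feedback.*

We prove the upper bounds on $E^\star$ in Section 3.1 and the lower bounds in Section 3.2. We do not determine $E^\star$ at $P=P_0$ or at $g=0$, and we only bracket it when $g>0$ and $0<|b|<1$.

**Corollary 3.2.** *Fix $\theta$ and $\tau$, and let $P$ vary in $(1,1/\tau)$. If $b=0$, put $P_*=2\max\{1,\|\theta\|^{-2}\}$. Then*

$$E^\star=\begin{cases}0,&P<1+\|\theta\|^{-2},\\[3pt] \dfrac2{d-1}\log\dfrac1{\rho(P_*-P)},&1+\|\theta\|^{-2}<P<P_*,\\[8pt] \dfrac2d\log\dfrac1{1-\tau P},&P>P_*.\end{cases}$$

*For any offset, $E^\star$ is discontinuous at $P_0$ if $P_0<1/\tau$. If $g$ vanishes at a point of $(P_0,1/\tau)$, then $E^\star$ jumps there by the factor $2(d-1)/d$ when $b=0$ or $|b|\ge1$. For other offsets and $d\ge5$, it jumps by a factor of at least $4(d-1)/(3d)>1$.*

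*Proof.* For $b=0$ we have $t_\pm=\pm t$ with $t=1/\|\theta\|$. Hence $g=|1-t^2|-(P-1-t^2)=P_*-P$, which gives the formula.

In general, $g$ is continuous and strictly decreasing in $P$. Since $g\le|p_+^Tp_-|<P_0$, the lower bounds in Theorem 3.1 stay away from zero as $P\downarrow P_0$. The remaining claims follow from $\rho(0)=\sqrt\delta$. ∎

For example, take $b=0$, $\|\theta\|>1$ and $\tau<1/2$. In high dimension, the optimal exponent nearly doubles as $P$ crosses $2$. The location of this threshold depends on neither the dimension, the learning rate, nor the noise level.

Part 1 also shows that Corollary 3.4 of [9], in the numbering of the May 2024 manuscript, needs an additional hypothesis on the target. The argument there evaluates the greedy objective at a multiple of $\widehat\theta_i-\theta$, which depends on the hidden state and need not belong to $\mathcal X$. Section 4 shows that $P>P_0$ is a sufficient hypothesis.

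### 3.1. Limits of Teaching with Noisy Feedback.

We first reduce an arbitrary teacher to a deterministic sequence. The telescoping identity in the proof is familiar from the analysis of the Kaczmarz method [5].

**Lemma 3.3.** *Suppose that some teacher has exponent larger than $2\beta>0$. Then there is a deterministic sequence $(x_n,y_n)$ in $\mathcal X\times\{-1,1\}$ with*

$$\|A_n\|=O(e^{-\beta n}),\qquad |y_n-\theta^Tx_n|=O(e^{-\beta n}). \tag{3.1}$$

*Both properties persist if finitely many initial terms are discarded.*

*Proof.* Let $H_n$ consist of the seed and $s_0,\dots,s_{n-1}$. For $i\le n$ we have $\widehat\theta_i=A_i\widehat\theta_0+h_i$, where $A_i$ and $h_i$ are determined by $H_n$. By Bayes' rule, the law of $\widehat\theta_0$ given $H_n$ is Gaussian with precision matrix

$$C_0^{-1}+\sigma^{-2}\sum_{i<n}A_{i+1}^Tx_ix_i^TA_{i+1}.$$

Since $I-F_x^2=\tau(2-\tau\|x\|^2)xx^T\succeq\tau F_xxx^TF_x$, we have

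$$\tau\sum_{i<n}A_{i+1}^Tx_ix_i^TA_{i+1}\preceq\sum_{i<n}\big(A_i^TA_i-A_{i+1}^TA_{i+1}\big)\preceq I.$$

The posterior covariance of $\widehat\theta_0$ is thus at least $\kappa I$ for all $n$, where $\kappa^{-1}=\|C_0^{-1}\|+1/(\tau\sigma^2)$. Consequently $\mathbb E[\|\Delta_n\|^2\mid H_n]\ge\kappa\|A_n\|^2$, and the hypothesis gives

$$\mathbb E\sum_n e^{2\beta n}\big(\|\Delta_n\|^2+\|A_n\|^2\big)<\infty.$$

Fix a realization for which the sum is finite. It satisfies the first bound in (3.1). The second follows from (2.1) and $\|x_n\|\ge1$. Discarding $m$ terms replaces $A_n$ by $A_{n+m}A_m^{-1}$, which preserves the bounds. ∎

Without feedback, the proof uses only the covariance of the prior. For such teachers, our bounds therefore also cover bounded priors with nonsingular covariance.

Next we study how $(d-1)$-dimensional volumes contract. Define

$$B_x=\det(F_x)F_x^{-1}=\delta_xI+\tau xx^T,\qquad \delta_x=1-\tau\|x\|^2\ge\delta.$$

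The norm of $\det(A_n)A_n^{-1}$ is the product of the $d-1$ largest singular values of $A_n$. Hence

$$\|B_{x_0}\cdots B_{x_{n-1}}\|\le\|A_n\|^{d-1}. \tag{3.2}$$

**Lemma 3.4.** *Let $u$ be a unit vector and $0\le\gamma<P$. If $x_0,\dots,x_{n-1}\in\mathcal X$ satisfy $2(u^Tx_i)^2-P\ge\gamma$, then*

$$|u^TB_{x_0}\cdots B_{x_{n-1}}u|\ge\rho(\gamma)^n.$$

*Proof.* Let $J=2uu^T-I$, and consider the Lorentz form $L(v)=v^TJv$. Fix one of the examples $x$, and note that $L(x)\ge\gamma$. Let $U$ be a plane containing $u$ and $x$. Both $U$ and $U^\perp$ are invariant under $J$ and $B_x$.

On $U$, the matrix $JB_x$ has trace $\tau L(x)\ge0$ and determinant $-\delta_x$. Its eigenvalues there are

$$\lambda_1=\frac{\tau L(x)+\sqrt{\tau^2L(x)^2+4\delta_x}}2\ge\rho(\gamma)\qquad\text{and}\qquad\lambda_2\in[-\lambda_1,0).$$

On $U^\perp$ it acts as the scalar $\lambda_3=-\delta_x$, and $|\lambda_3|\le\sqrt{\delta_x}\le\lambda_1$.

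Decompose any $v$ as $v_1+v_2+v_3$ accordingly, so that $B_xv_k=\lambda_kJv_k$. These components are $J$-orthogonal. For $v_3$ this follows from invariance, and for the other pair from $\lambda_1v_2^TJv_1=v_2^TB_xv_1=\lambda_2v_2^TJv_1$. Moreover, $L(v_k)=v_k^TB_xv_k/\lambda_k\le0$ for $k=2,3$. Therefore

$$L(B_xv)=L(JB_xv)=\sum_k\lambda_k^2L(v_k)\ge\lambda_1^2L(v).$$

Starting from $L(u)=1$, induction gives $L(B_{x_0}\cdots B_{x_{n-1}}u)\ge\rho(\gamma)^{2n}$. The lemma follows because $L(v)\le(u^Tv)^2$. ∎

*Proof of the upper bounds in Theorem 3.1.* Suppose $0<2\beta<E^\star$, and take a sequence from Lemma 3.3. Write

$$x_n=p_{y_n}+w_n+\epsilon_ne_2,\qquad w_n\in\mathcal W,\quad \epsilon_n=O(e^{-\beta n}).$$

Then $\|p_{y_n}\|^2+\|w_n\|^2\le P+o(1)$. In particular, if $P>P_0$, the distance from $x_n$ to $\mathcal M_{y_n}$ tends to zero.

*Part 1.* A label $y$ with $\|p_y\|^2>P$ occurs only finitely often. After discarding initial terms, we may assume that every label is $-y$ and that $\tau\sqrt P\sum_n|\epsilon_n|\le\frac12$. For $q=q_{-y}$ we have $|x_n^Tq|\le|\epsilon_n|$, so

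$$\|A_nq-q\|\le\sum_{i<n}\|F_{x_i}q-q\|\le\tfrac12.$$

This contradicts $\|A_n\|\to0$. Hence $E^\star=0$.

*Part 3.* We have $\|A_n\|^d\ge\det A_n\ge\delta^n$, so $\beta\le\frac1d\log\frac1\delta$.

*Part 2, exact cases.* We claim that some unit vector $u$ satisfies $2(u^Tx)^2-P\ge g$ for all margin examples $x$.

If $b=0$, then $g=2\max\{1,t_+^2\}-P$, so one of $e_1,e_2$ works. If $|b|\ge1$, then $t_+t_-\ge0$. Choose the label $y$ with the smaller $|t_y|$, and take $u=p_y/\|p_y\|$. Every margin example has $u^Tx\ge\|p_y\|$, and

$$2\|p_y\|^2-P=\|p_y\|^2-r_y^2\ge g. \tag{3.3}$$

This proves the claim. For any $0<\gamma<g$, Lemma 3.4 now applies after initial terms are discarded. Together with (3.1) and (3.2), it yields $(d-1)\beta\le\log(1/\rho(\gamma))$. Let $\gamma\uparrow g$.

*Part 2, arbitrary offset.* Put $\varsigma_+=1$ and $\varsigma_-=\operatorname{sign}(p_+^Tp_-)$. By (2.2), all inner products within $\varsigma_+\mathcal M_+\cup\varsigma_-\mathcal M_-$ are at least $g$.

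Fix $0<\gamma<g$ and let $z_i=\varsigma_{y_i}x_i$. After discarding initial terms, all inner products among the vectors $z_i$ and $\varsigma_\pm p_\pm$ are at least $\gamma$. Inequality (3.3) holds for both labels, so we may also assume that the examples with label $y$ satisfy the hypothesis of Lemma 3.4 with $u=p_y/\|p_y\|$.

Let $y$ be a most frequent label among the first $n$ terms, let $T$ be the set of indices carrying it, and put $a=\varsigma_yp_y$. Expanding the product gives

$$a^TB_{x_0}\cdots B_{x_{n-1}}a=\sum_{S=\{i_1<\dots<i_k\}}\tau^k\Big(\prod_{i\notin S}\delta_{x_i}\Big)(a^Tz_{i_1})(z_{i_1}^Tz_{i_2})\cdots(z_{i_k}^Ta), \tag{3.4}$$

where $S$ ranges over the subsets of $\{0,\dots,n-1\}$, and the chain of inner products is $a^Ta$ for $S=\emptyset$.

Each term is at least $\tau^k\delta^{n-k}\gamma^{k+1}>0$. Thus (3.4) is at least $\gamma(\delta+\tau\gamma)^n\ge\gamma\rho(\gamma)^{2n}$.

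Alternatively, keep only the terms with $S\subseteq T$. Their sum is positive, and by Lemma 3.4 it satisfies

$$\Big(\prod_{i\notin T}\delta_{x_i}\Big)\,a^T\Big(\prod_{i\in T}B_{x_i}\Big)a\ \ge\ \delta^{n-|T|}\rho(\gamma)^{|T|}\ \ge\ \delta^{3n/4}.$$

Here we used $\|a\|\ge1$, $\rho(\gamma)\ge\sqrt\delta$ and $|T|\ge n/2$. By (3.1) and (3.2),

$$(d-1)\beta\le\min\Big\{2\log\frac1{\rho(\gamma)},\ \frac34\log\frac1\delta\Big\}.$$

Letting $\gamma\uparrow g$ completes the proof. ∎

### 3.2. Steer and Contract: Teaching without Feedback.

Assume now that $P>P_0$ and $g\neq0$. We present only margin examples with their own labels, so that $\Delta_n=A_n\Delta_0$.

Some directions may be almost orthogonal to every margin example, and are then contracted very slowly. We show that a bounded number of examples moves any given direction *exactly* into a subspace where contraction is fast.

Every vector lies in $\operatorname{span}(e_1,e_2,w)$ for some unit $w\in\mathcal W$, and this space is invariant under the margin examples it contains. By rotational symmetry it suffices to work in $\mathbb R^3$, with $w=e_3$ and the examples

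$$x_y(\alpha)=p_y+\alpha e_3,\qquad|\alpha|\le r_y.$$

A *word* is a finite product of the matrices $F_{x_y(\alpha)}$. Writing $v_3=e_3^Tv$, define the open wedges

$$Q_y=\{v\in\mathbb R^3:\ |p_y^Tv|<r_y|v_3|\}.$$

The next proof uses the classical fact that slowly varying projections drag a vector with vanishing loss, as in the quantum Zeno effect [1]. The two labels provide two different axes around which to drag.

**Lemma 3.5.** *For every nonzero $v\in\mathbb R^3$, the closure $Z$ of $\{cAv:\ c\in\mathbb R,\ A\text{ a word}\}$ contains $Q_+\cup Q_-$.*

*Proof.* The set $Z$ is invariant under scalars and words. It is therefore invariant under the orthogonal projection $\Pi_x=\lim_kF_x^k$ onto $x^\perp$, for every $x=x_y(\alpha)$.

*Step 1: $e_3\in Z$.* If $v_3=0$, choose $y$ with $p_y^Tv\ne0$ and apply $F_{x_y(r_y)}$ to make the third coordinate nonzero. Once $v_3\neq0$, use $(\Pi_{p_+}\Pi_{p_-})^kv\to v_3e_3$.

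*Step 2: dragging.* We claim:

(∗) If $z,z'\in Q_y$ are unit vectors with positive third coordinates, $q_y^Tz=q_y^Tz'$ and $z\in Z$, then $z'\in Z$.

Write $z=\xi q_y+\sqrt{1-\xi^2}\,n_\phi$, where

$$n_\phi=\cos\phi\;e_3-\sin\phi\;\frac{p_y}{\|p_y\|},\qquad|\phi|<\arctan\frac{r_y}{\|p_y\|}.$$

Write $z'$ likewise, with the same $\xi$ and an angle $\phi'$. For $\psi$ in this range of angles and $x=x_y(\|p_y\|\tan\psi)$, the projection $\Pi_x$ fixes $q_y$ and maps $n_\phi$ to $\cos(\psi-\phi)\,n_\psi$. Moving from $\phi$ to $\phi'$ in $k$ equal increments shows that $Z$ contains

$$\xi q_y+\sqrt{1-\xi^2}\,\cos^k\!\Big(\frac{\phi'-\phi}k\Big)n_{\phi'}.$$

This vector tends to $z'$, which proves (∗).

*Step 3: changing the axis.* For small $|\eta|$, the unit vector $\eta p_{-y}+(1-\eta^2\|p_{-y}\|^2)^{1/2}e_3$ lies in both wedges and is orthogonal to $q_{-y}$. It belongs to $Z$ by Step 1 and (∗) for the label $-y$. Its $q_y$-coordinate is $\eta\,q_y^Tp_{-y}$, and $q_y^Tp_{-y}\ne0$. Applying (∗) for the label $y$ and rescaling, we obtain $\xi q_y+e_3\in Z$ for all small $|\xi|$.

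*Step 4: filling the wedge.* The map $\Pi_{p_y}\Pi_{x_y(r_y)}$ fixes $q_y$ and multiplies $e_3$ by $1-r_y^2/P\in(0,1)$. Iterating it and rescaling gives $\xi q_y+e_3\in Z$ for every real $\xi$. By (∗) and invariance under scalars, $Q_y\subseteq Z$. ∎

We now select two margin examples $x,x'$ of squared norm $P$, and set $V=\operatorname{span}(x,x')$.

- If $g<0$, take $x=x'=x_+(r_+)$. Then $V$ is a line.
- If $g>0$, let $(y,y')$ attain the minimum in (2.2), and put $\varsigma=\operatorname{sign}(p_y^Tp_{y'})$. Take $x=x_y(r_y)$ and $x'=x_{y'}(-\varsigma r_{y'})$. Then $|x^Tx'|=g<P$, and $V$ is a plane.

**Lemma 3.6.** *There is an integer $K$ such that every $v\in\mathbb R^3$ is mapped into $V$ by some word of length at most $K$.*

*Proof.* Call $v$ *good* if there are an integer $k$ and a neighborhood of $v$, each point of which is mapped into $V$ by some word of length at most $k$. The good vectors form an open set that is invariant under nonzero scalars. Moreover, $v$ is good whenever $Av$ is good for some word $A$.

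It suffices to find one good vector in $Q_+\cup Q_-$. Lemma 3.5 then shows that every nonzero vector is good, and compactness of the unit sphere provides $K$.

We use the following observation. Let $U$ be a plane with normal $m$, let $z\in U$, let $\ell$ be a label, and put $v=F_{p_\ell}^{-1}z$, so that $v_3=z_3$. Suppose that

$$z_3\ne0,\qquad m^Tp_\ell\ne0,\qquad m_3\,p_\ell^Tv=0. \tag{3.5}$$

The function

$$\alpha\mapsto m^TF_{x_\ell(\alpha)}v=m^Tv-\tau(m^Tp_\ell+\alpha m_3)(p_\ell^Tv+\alpha v_3)$$

vanishes at zero and has derivative $-\tau z_3\,m^Tp_\ell\ne0$ there. By the implicit function theorem, every vector near $v$ is mapped by some $F_{x_\ell(\alpha)}$, with $|\alpha|<r_\ell$, to a point of $U$ near $z$.

*Case $g>0$.* The line $V\cap e_3^\perp$ is spanned by

$$r_{y'}x+\varsigma r_yx'=r_{y'}p_y+\varsigma r_yp_{y'}.$$

Recall the signs $\varsigma_\pm$ from Section 3.1, for which $\varsigma=\varsigma_y\varsigma_{y'}$. Up to sign, the displayed vector is a positive combination of $\varsigma_yp_y$ and $\varsigma_{y'}p_{y'}$. It is therefore orthogonal to neither $p_+$ nor $p_-$.

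Since $V\ne e_3^\perp$, some label $\ell$ has $p_\ell\notin V$. Take a nonzero $z\in V\cap p_\ell^\perp$. The preceding paragraph shows that $z_3\neq0$, so $z\in Q_\ell$. Condition (3.5) holds with $U=V$ and $v=z$. Hence $z$ is good.

*Case $g<0$.* Let $U=\operatorname{span}(p_+,e_3)$, with normal $m=q_+$. The vectors $F_{x_+(\alpha)}^{-1}x$, for $0\le\alpha\le r_+$, form a continuous curve in $U\setminus\{0\}$. The vector is parallel to $x$ at $\alpha=r_+$. It is not parallel to $x$ at $\alpha=0$, because $x$ is neither parallel nor orthogonal to $p_+$.

The scalar multiples of this curve thus contain a nonempty relatively open set $O\subseteq U$, and each point of $O$ is mapped into $V$ in one step. Choose $z\in O$ with $z_3\ne0$. Condition (3.5) holds with $\ell=-1$, since $m_3=0$ and $q_+^Tp_-\ne0$. Hence good vectors exist.

Finally, $g<0$ provides labels $y,y'$ with $|p_y^Tp_{y'}|<r_yr_{y'}$. Equivalently, $\bar x=x_{y'}(r_{y'})$ lies in $Q_y$. By openness there is a good $v$ with $\bar x^Tv\ne0$. The vectors $\delta^kF_{\bar x}^{-k}v$ are good and converge to $(\bar x^Tv/P)\,\bar x\in Q_y$. Since $Q_y$ is open, one of them lies in $Q_y$. ∎

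For a unit vector $w\in\mathcal W$, write $x_w,x'_w,V_w$ for the copies of $x,x',V$ obtained by replacing $e_3$ with $w$. Algorithm 3.1 contracts the images of an orthonormal basis in turn. The matrix $A$ is the product of the $F$'s presented so far, which the teacher computes without observing the learner.

**Algorithm 3.1** Steer and Contract, with parameter $N$

1. Extend an orthonormal basis of $V$ to an orthonormal basis $u_1,\dots,u_d$ of $\mathbb R^d$.
2. Present the pair $x,x'$ a total of $N$ times.
3. **for** $j=\dim V+1,\dots,d$ **do**
   - Choose a unit $w\in\mathcal W$ with $Au_j\in\operatorname{span}(e_1,e_2,w)$.
   - *Steer:* present at most $K$ margin examples that move $Au_j$ into $V_w$.
   - *Contract:* present the pair $x_w,x'_w$ a total of $N$ times.

**Theorem 3.7.** *Let $P>P_0$. Put $(\lambda,k)=(\delta,d)$ if $g<0$, and $(\lambda,k)=(\rho(g),d-1)$ if $g>0$. There is a constant $C$, depending only on $\theta,\tau,P,d$, such that for every $n$ some list of $n$ margin examples satisfies*

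$$\|A_n\|\le C\lambda^{n/k}.$$

*Moreover, one infinite sequence of margin examples satisfies, for every initialization,*

$$\|\widehat\theta_n-\theta\|\le\lambda^{n/k}e^{O(\sqrt n)}\|\widehat\theta_0-\theta\|.$$

*Proof.* The space $V$ is invariant under $F_{x'}F_x$. If $g<0$, this matrix acts on $V$ as the scalar $\delta^2$. If $g>0$, its restriction to $V$ has determinant $\delta^2$ and trace $2\delta+\tau^2g^2$. Since $\rho(g)-\delta/\rho(g)=\tau g$, the two eigenvalues are $\rho(g)^2>\delta^2/\rho(g)^2$. In both cases there is a constant $C_1$ with

$$\big\|(F_{x'}F_x)^N|_V\big\|\le C_1\lambda^{2N}\quad\text{for all }N.$$

The same bound holds for every rotated copy.

No example increases the norm of any vector. At the end of Algorithm 3.1 we therefore have $\|Au_j\|\le C_1\lambda^{2N}$ for all $j$, and so $\|A\|\le\sqrt d\,C_1\lambda^{2N}$. The algorithm has $d+1-\dim V=k$ contraction stages and uses at most $k(K+2N)$ examples.

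For $n\ge kK$, take the largest $N$ with $k(K+2N)\le n$ and pad the list with arbitrary margin examples. Smaller values of $n$ are covered by enlarging $C$. This proves the first claim.

Now concatenate the lists of lengths $1,2,3,\dots$. By time $n$, a total of $O(\sqrt n)$ lists are complete, and they account for all but $O(\sqrt n)$ steps. Submultiplicativity of the norm gives the second claim. ∎

The resulting teacher has exponent at least $\frac2k\log\frac1\lambda$, which completes the proof of Theorem 3.1.

Wherever Theorem 3.1 is exact, feedback with any positive noise level leaves the optimal exponent unchanged. These conclusions are asymptotic: the steering length $K$ comes from compactness, and we do not estimate it.

## 4. Performance of Greedy Teaching.

We now compare the optimum with SMTL, which receives no feedback and selects a pair in $\mathcal X\times\{-1,1\}$ minimizing the next MSE.

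When $P>P_0$, SMTL does converge exponentially, by the averaging argument used for the Kaczmarz method [10]. Fix a basis $z_1,\dots,z_d$ of margin examples. Presenting $z_j$ with its label reduces the MSE by at least $\tau\,\mathbb E(z_j^T\Delta_n)^2$. The greedy choice therefore removes at least the fraction $\frac\tau d\lambda_{\min}(\sum_jz_jz_j^T)>0$ of the MSE. Conditioning on the history gives the same conclusion for SMTL-F.

This guarantee deteriorates when the margin examples are ill conditioned, whereas the optimal exponent in part 3 of Theorem 3.1 does not. The next theorem shows that the deterioration is real for SMTL. Write the MSE as $m_n=a_n^2+c_n^2$, where $a_n^2$ is the contribution of the first two coordinates, $c_n^2$ is that of the others, and $a_n,c_n\geq0$.

**Theorem 4.1.** *Let $d\ge3$, $\theta=e_2$, $0<\tau\le\frac13$ and $P=2+r^2$, with $0<r\le\tau/12$. Take any nondegenerate Gaussian prior with $a_0<c_0$ and $\sqrt{m_0}\le\tau^3/864$. Then*

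$$E^\star\ge\frac{4\tau}d,$$

*while SMTL, with any deterministic tie-breaking rule, has exponent at most $40r^2/\tau$.*

*Proof.* Here $p_\pm=e_1\pm e_2$ and $r_\pm=r$, so $g=-r^2<0$. Theorem 3.1 gives $E^\star=\frac2d\log\frac1{1-\tau P}\ge4\tau/d$.

The two candidates $(p_y,y)$ reduce the MSE by $\tau(2-2\tau)a_n^2$ on average. Hence SMTL satisfies

$$m_{n+1}\le m_n-\tau a_n^2. \tag{4.1}$$

Let $(x,y)$ be its choice at step $n$, with $x=e_1+te_2+w$ and $w\in\mathcal W$. Then $\Delta_{n+1}=\Delta_n+\xi x$, where $\xi=\tau(y-t-x^T\Delta_n)$. Expanding $m_{n+1}\le m_n$ and using the Cauchy–Schwarz inequality and $\|x\|\ge1$, we obtain

$$\|\xi\|_{L^2}\le\frac{2\|x^T\Delta_n\|_{L^2}}{\|x\|^2}\le2\min\big\{\sqrt{m_n},\ a_n+\|w\|c_n\big\}. \tag{4.2}$$

It follows that $|y-t|\le(2/\tau+\sqrt P)\sqrt{m_n}\le3\sqrt{m_n}/\tau$. Since $t^2\ge1-2|y-t|$,

$$\|w\|^2\le1+r^2-t^2\le r^2+6\sqrt{m_n}/\tau.$$

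Define $\eta_n=\frac{36}\tau\big(r^2+6\sqrt{m_n}/\tau\big)$. The hypotheses and (4.1) give $\eta_n\le\tau/2$. By (4.2),

$$\begin{aligned}c_{n+1}^2&\ge c_n^2-2c_n\|w\|\,\|\xi\|_{L^2}\\ &\ge c_n^2-4\|w\|a_nc_n-4\|w\|^2c_n^2\\ &\ge c_n^2-\frac\tau4a_n^2-\frac{18}\tau\|w\|^2c_n^2\ \ge\ c_n^2-\frac\tau4a_n^2-\frac{\eta_n}2c_n^2.\end{aligned}$$

Set $\Phi_n=c_n^2-a_n^2=2c_n^2-m_n$. Combining the last bound with (4.1) yields

$$\Phi_{n+1}\ge\Phi_n+\frac\tau2a_n^2-\eta_nc_n^2\ge(1-\eta_n)\Phi_n.$$

Thus $m_n\ge\Phi_0\prod_{i<n}(1-\eta_i)$, where $\Phi_0>0$.

If the nonincreasing sequence $m_n$ has a positive limit, the exponent is zero. Otherwise $\eta_n\to36r^2/\tau\le\frac1{12}$, and the exponent is at most $-\log(1-36r^2/\tau)\le40r^2/\tau$. ∎

Letting $r\to0$ with the dimension, learning rate, target and prior fixed, the exponent of SMTL tends to zero while the optimal exponent stays at least $4\tau/d$. The greedy rule keeps most of the error in the coordinates that the examples barely reach. Algorithm 3.1 instead spends examples moving that error into directions where it can be removed at the full rate.
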